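# Three-Layer ReLU Networks as Convex Programs: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergen and Pilanci (2021) state that training parallel three-layer ReLU sub-networks with weight decay is equivalent to a linearly constrained group lasso. We give a one-page proof of this equivalence that uses no duality, measures or minimax theorem. The statement needs a correction. The program printed in their Theorem 1 describes only two-layer networks, and six data points refute the printed theorem at every first-layer width greater than one. We correct the constraints and their indexing, and keep the training problem and the form of the convex objective. We then prove the equivalence for all data and all widths, with $n$ sub-networks in place of $n+1$, where $n$ is the number of samples. The corrected program has polynomial size for fixed width and data rank.

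## 1 Introduction

Training a ReLU network is a non-convex problem. With enough parallel units, however, its global minimum can be the minimum of a finite convex program. Ergen and Pilanci (2021), abbreviated EP below, proposed such a program for units with two ReLU layers and derived it through a sequence of dual problems. This paper gives a more direct reason for the convexity: after rescaling, two sub-networks with the same activation pattern can be merged by adding their weights.

### 1.1 Related Work

Pilanci and Ergen (2020) obtained a convex program for two-layer networks by duality. Mishkin et al. (2022, Theorem 2.1) reproved that result without duality. Their method of merging neurons with equal patterns is the model for our proof. For deeper parallel networks, the arguments we know of use duality (EP; Ergen and Pilanci, 2023; Wang et al., 2023).

Our other tools also have precedents. Balancing layer norms goes back at least to Neyshabur et al. (2015). Arora et al. (2018) and Boob et al. (2022) reduce outgoing weights to signs and enumerate activation patterns. Our pruning step is Carathéodory's argument, which Mishkin and Pilanci (2023) apply to the constrained group lasso. Our pattern count lists every sign test that a computation might make, as in Goldberg and Jerrum (1995). The counterexample uses the known fact that a bias-free two-layer ReLU network has a linear odd part, while a deeper one need not (Basri et al., 2019; Zhang et al., 2025). We prove everything we need from these sources.

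### 1.2 Our Contributions

- We prove the corrected form of EP's main theorem by elementary means, with explicit maps between optimal solutions and the exact threshold on the number of sub-networks (Theorem 1).
- We determine the value of the program as printed (Proposition 1). The printed theorem is true at width one and **false at every larger width** (Section 3), so a correction is unavoidable.
- We show that $O(n^{mr})$ patterns suffice for fixed width $m$ and data rank $r$ (Proposition 2). The correction therefore preserves polynomial-time training.

### 1.3 Notation

Let $[m]=\{1,\dots,m\}$. Vector inequalities and the ReLU $(z)_+=\max\{z,0\}$ are entrywise. If $u$ is a concatenation of vectors $u_j\in\mathbb R^d$, then $\|u\|_{2,1}=\sum_j\|u_j\|_2$.

A *mask* is an $n\times n$ diagonal matrix with entries in $\{0,1\}$. For every mask $D$ and every $z\in\mathbb R^n$, checking each coordinate gives

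$$(2D-I)z\ge0\quad\Longleftrightarrow\quad Dz=(z)_+ .\tag{1}$$

Both conditions hold for $D=D(z):=\operatorname{diag}(\mathbf 1[z>0])$. The convention $\mathbf 1[z\ge0]$ works equally well throughout.

### 1.4 Overview of Our Results

Fix data $X\in\mathbb R^{n\times d}$, labels $y\in\mathbb R^n$, a parameter $\beta>0$ and a width $m\ge1$, which EP call $m_1$. A *sub-network* is a triple $\theta=(W_1,w_2,w_3)\in\mathbb R^{d\times m}\times\mathbb R^m\times\mathbb R$ with $\|W_1\|_F\le1$. We write $w_{1j}$ for the columns of $W_1$. The output and cost of $\theta$ are

$$f(\theta)=\big((XW_1)_+w_2\big)_+w_3,\qquad R(\theta)=\tfrac12\big(\|w_2\|_2^2+w_3^2\big).$$

EP's training problem with $K$ sub-networks is

$$P^*_{m,K}=\inf_{\theta_1,\dots,\theta_K}\ \mathcal L\Big(\sum_{k=1}^Kf(\theta_k)\Big)+\beta\sum_{k=1}^KR(\theta_k).\tag{2}$$

Their theorem takes $\mathcal L(z)=\frac12\|z-y\|_2^2$. We allow any convex $\mathcal L:\mathbb R^n\to\mathbb R$ that is bounded below.

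A *pattern* $p=(s,D_{11},\dots,D_{1m},D_2)$ consists of a sign vector $s\in\{\pm1\}^m$ and $m+1$ masks. A *block* is a vector $u=(u_1,\dots,u_m)\in\mathbb R^{dm}$. Each pattern defines a linear map on blocks and a polyhedral cone of blocks:

$$
\begin{aligned}
X_pu&=D_2\sum_{j=1}^mD_{1j}Xu_j,\\
\mathcal C_p&=\Big\{u:\ s_j(2D_{1j}-I)Xu_j\ge0\ \ \forall j\in[m],\quad(2D_2-I)\sum_{j=1}^mD_{1j}Xu_j\ge0\Big\}.
\end{aligned}\tag{3}
$$

A pattern is *realized* if, for some $V=[v_1\cdots v_m]\in\mathbb R^{d\times m}$, it equals

$$p(s,V)=\big(s,\ D(Xv_1),\dots,D(Xv_m),\ D((XV)_+s)\big).\tag{4}$$

The following lemma translates between sub-networks and blocks. Proofs of the numbered results are in the supplementary material.

**Lemma 1.**

*(a) For every sub-network $\theta$ there are a realized pattern $p$, a block $u\in\mathcal C_p$ and a sign $\sigma\in\{\pm1\}$ with $f(\theta)=\sigma X_pu$ and $\|u\|_{2,1}\le R(\theta)$.*

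*(b) Let $p$ be any pattern, let $u\in\mathcal C_p$ and $\sigma\in\{\pm1\}$, and put $t=\|u\|_{2,1}$. With the convention $0/0=0$, the weights*

$$w_{1j}=\frac{s_ju_j}{\sqrt{t\|u_j\|_2}},\qquad w_{2j}=s_j\sqrt{\|u_j\|_2},\qquad w_3=\sigma\sqrt t\tag{5}$$

*form a sub-network $\theta$ with $f(\theta)=\sigma X_pu$ and $R(\theta)=\|u\|_{2,1}$.*

The equivalence follows in three steps. We add the blocks that share a pattern and a sign, prune until at most $n$ blocks remain, and rebuild a network with (5).

### 1.5 Prior Work (Ergen and Pilanci, 2021; 2023; Mishkin et al., 2022)

EP first rescale the network and form a semi-infinite dual. They dualize again to reach a problem over Radon measures, and invoke a finite-support theorem for it. They then dualize the maximization inside the dual constraint, take a further Lagrange dual under Slater's condition, and apply Sion's minimax theorem. Our proof keeps only the rescaling and a finite form of the support argument.

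Ergen and Pilanci (2023) use the duality method for a different penalty, path regularization, and obtain a Frobenius group norm. Their constraints have the form (3), up to moving the signs into the variables. The same form appears in EP just before Theorem 1. The cones (3) are thus due to those authors.

Mishkin et al. (2022) merge individual neurons of a two-layer network. In (2), individual first-layer neurons cannot be moved between sub-networks, because the second ReLU couples them. We instead merge all $m$ neurons at once, after absorbing both later layers into the first.

## 2 Convex Programs for Three-layer ReLU Sub-networks

Call a finite list of patterns $p_1,\dots,p_P$ *complete* if it contains every realized pattern. Repetitions and unrealized patterns are allowed. For example, one may list all combinations of a sign vector, $m$ first-layer masks and one second-layer mask. Put

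$$\tilde X=[X_{p_1}\ \cdots\ X_{p_P}]\in\mathbb R^{n\times dmP},\qquad\mathcal C=\mathcal C_{p_1}\times\dots\times\mathcal C_{p_P}.$$

As in EP, $\tilde X$ is assembled from matrices of the form $D_2D_{1j}X$. A pair $w,w'\in\mathcal C$ consists of $2P$ blocks.

**Theorem 1.** *For every complete list, the convex program*

$$P_{\rm cvx}=\min_{w,w'\in\mathcal C}\ \mathcal L\big(\tilde X(w'-w)\big)+\beta\big(\|w\|_{2,1}+\|w'\|_{2,1}\big)\tag{6}$$

*has a minimizer. Let $K^*$ be the least number of nonzero blocks in a minimizer. Then $K^*\le n$, and*

$$P^*_{m,K}=P_{\rm cvx}\qquad\text{for all }K\ge K^*.$$

*For these $K$, applying (5) to a minimizer of (6) with at most $K$ nonzero blocks gives a minimizer of (2). Conversely, any minimizer of (2) gives a minimizer of (6) by adding its blocks from Lemma 1(a) according to pattern and sign. No network with fewer than $K^*$ sub-networks attains $P_{\rm cvx}$.*

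**Remark 1.** Each step of the proof preserves the prediction and does not increase the penalty. For $K\ge n$, the infima in (2) and (6) therefore agree for any loss function whatsoever.

**Difference between (6) and the program printed in EP:** For each $j\in[m]$, let $D_{1ij}$ run over the masks $D(Xv)$. Let $D_{2l}$ run over the masks $D((XW_1)_+w_2)$. The printed program has variables $w^\pm_{ijl},w'^\pm_{ijl}\in\mathbb R^d$, the same group penalty as (6), and the prediction

$$\sum_{i,j,l,\pm}D_{2l}D_{1ij}X\big(w'^\pm_{ijl}-w^\pm_{ijl}\big).$$

We take this expression from the last display of EP's proof, since the block-diagonal matrix in their statement would have $2n$ rows. The printed constraints, on both $w$ and $w'$, are

$$\pm(2D_{1ij}-I)Xw^\pm_{ijl}\ge0,\qquad(2D_{2l}-I)D_{1ij}Xw^\pm_{ijl}\ge0\qquad\text{for all }i,j,l,\pm.\tag{7}$$

Here the second-layer inequality is imposed on each neuron separately. In (3) it is imposed on the sum of $m$ neurons, each with its own mask and sign. The change occurs in EP's Section A.4, where the single multiplier $\alpha_2$ of the summed inequality becomes a separate multiplier $\alpha^\pm_{2ijl}$ for each $j$. The next result shows that this removes the effect of the second ReLU.

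**Proposition 1.** *Let $Q_m$ be the value of the printed program. Then $Q_m=P^*_{1,K}$ for all $m\ge1$ and $K\ge n$. Moreover, whichever masks are used in (7), every feasible prediction lies in the span of $\{(Xv)_+:v\in\mathbb R^d\}$.*

### 2.1 One Hyperplane Arrangement for Both Layers

EP count second-layer masks separately for each choice of first-layer masks. The resulting displayed bound has order $n^{2mr}$, although it is reported as $O(n^{mr})$. A single arrangement for both layers gives the smaller exponent, even for entire patterns.

**Proposition 2.** *If $X$ has rank $r$, then at most $2^m(2^{m+1}n)^{mr}$ patterns are realized. For fixed $m$ and $r$, they can be listed by solving $O(n^{mr+1})$ linear feasibility problems, each with $O(n)$ constraints.*

### 2.2 Training Complexity

Program (6) has $2dmP$ variables and $2n(m+1)P$ linear inequalities. For fixed $m$ and $r$, Proposition 2 allows $P=O(n^{mr})$. This gives $O(dn^{mr})$ variables, compared with the $O(dn^{(m+1)r})$ in EP's analysis. With squared loss, (6) is a second-order cone program of polynomial size, so interior-point methods solve it to a prescribed accuracy in polynomial time.

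## 3 A Numerical Counterexample

Take the squared loss and any $m\ge2$, $K\ge1$ and $\beta>0$. Choose $\tau>24\beta$, and consider the following six samples together with an auxiliary vector $a\in\mathbb R^6$.

| row of $X$ | $(1,0)$ | $(-1,0)$ | $(0,1)$ | $(0,-1)$ | $(1,1)$ | $(-1,-1)$ |
|---|---|---|---|---|---|---|
| $y$ | $\tau$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $a$ | $1$ | $-1$ | $1$ | $-1$ | $-1$ | $1$ |

Since $(z)_+-(-z)_+=z$, every $v\in\mathbb R^2$ satisfies

$$a^T(Xv)_+=v_1+v_2-(v_1+v_2)=0.$$

By Proposition 1, every prediction $\hat y$ of the printed program has $a^T\hat y=0$. Cauchy–Schwarz gives $\tau=a^T(y-\hat y)\le\sqrt6\,\|y-\hat y\|_2$, so $Q_m\ge\tau^2/12$.

Now take one sub-network with

$$W_1=I_2/\sqrt2,\qquad w_2=\sqrt\tau\,(1,-1)^T,\qquad w_3=\sqrt{2\tau},$$

and set all further neurons and sub-networks to zero. It computes $x\mapsto\tau\big((x_1)_+-(x_2)_+\big)_+$, which fits all six labels, and its cost is $2\tau$. Hence

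$$P^*_{m,K}\le2\beta\tau<\tau^2/12\le Q_m .$$

The printed program is therefore not equivalent to (2), however many sub-networks are used.

## 4 Concluding Remarks

On each pattern cone, a rescaled sub-network has a linear output and a cost that is a norm. This fact and linear dependence in $\mathbb R^n$ are enough to turn (2) into a group lasso. EP's conclusions about group sparsity and polynomial-time training of three-layer sub-networks hold for the corrected program.

**Limitations:**

- Like EP's Theorem 1, our result concerns scalar outputs and three layers, with a norm constraint on the first layer. We make no claim about their proposed extensions to vector outputs or greater depth.
- The size bound is polynomial only when the width and the data rank are fixed.

## A Supplementary Material

Sections A.1 and A.2 form the entire proof of the main theorem.

### A.1 Proof of Lemma 1

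(a) Let $s_j$ and $\sigma$ be the signs of $w_{2j}$ and $w_3$, taking $+1$ at zero. Put

$$v_j=|w_3w_{2j}|\,w_{1j},\qquad u_j=s_jv_j,\qquad p=p(s,V).$$

Then $s_jXu_j=Xv_j$ and $\sum_jD_{1j}Xu_j=(XV)_+s$. The masks in (4) are the masks of exactly these vectors, so $u\in\mathcal C_p$. By (1) and the positive homogeneity of the ReLU,

$$\sigma X_pu=\sigma\big((XV)_+s\big)_+=\sigma|w_3|\big((XW_1)_+w_2\big)_+=f(\theta).$$

By Cauchy–Schwarz, the bound $\|W_1\|_F\le1$ and the AM–GM inequality,

$$\|u\|_{2,1}=|w_3|\sum_j|w_{2j}|\,\|w_{1j}\|_2\le|w_3|\,\|w_2\|_2\le R(\theta).$$

(b) If $t=0$, everything vanishes. Otherwise $\|W_1\|_F^2=\sum_j\|u_j\|_2/t=1$ and $\|w_2\|_2^2=w_3^2=t$, so $\theta$ is a sub-network of cost $t$. The first-layer inequalities in (3), together with (1), give

$$\sqrt t\,(Xw_{1j})_+w_{2j}=s_j(s_jXu_j)_+=D_{1j}Xu_j .$$

Sum over $j$. The second-layer inequality, together with (1), then gives

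$$f(\theta)=\sigma\Big(\sum_jD_{1j}Xu_j\Big)_+=\sigma X_pu.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

The objective of (6) is continuous and coercive, and the feasible set is closed and nonempty. Hence a minimizer exists.

**Adding.** Take any network with $K$ sub-networks, and start from $w=w'=0$. For each sub-network, take $(p,u,\sigma)$ from Lemma 1(a). Add $u$ to a block with pattern $p$, in $w'$ if $\sigma=1$ and in $w$ otherwise. Such a block exists because the list is complete.

The resulting point is feasible, since each $\mathcal C_p$ is closed under addition. It has the same prediction as the network, since $X_p$ is linear. Its penalty is no larger, by the triangle inequality. Thus $P_{\rm cvx}\le P^*_{m,K}$. The point also has at most $K$ nonzero blocks. So a network that attains $P_{\rm cvx}$ yields a minimizer of (6) and must have $K\ge K^*$.

**Pruning.** Take a feasible point with $M>n$ nonzero blocks. Let $z_1,\dots,z_M\in\mathbb R^n$ be their signed contributions to $\tilde X(w'-w)$, and let $t_1,\dots,t_M>0$ be their $\|\cdot\|_{2,1}$ norms. Choose $c\ne0$ with $\sum_bc_bz_b=0$. After replacing $c$ by $-c$ if necessary, we have $\sum_bc_bt_b\ge0$. Some $c_b$ is then positive, so we may scale $c$ to have $\max_bc_b=1$.

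Multiply block $b$ by $1-c_b\ge0$. Every block stays in its cone, the prediction is unchanged, the penalty does not increase, and at least one block vanishes. A minimizer with the fewest nonzero blocks admits no such reduction, so $K^*\le n$.

**Rebuilding.** Let $K\ge K^*$, and take any minimizer of (6) with at most $K$ nonzero blocks. Apply Lemma 1(b) to each of them, with $\sigma=1$ for blocks of $w'$ and $\sigma=-1$ for blocks of $w$. Set the remaining sub-networks to zero. This network has the same prediction and penalty as the minimizer, so its objective is $P_{\rm cvx}$. By the first step it is optimal, and $P^*_{m,K}=P_{\rm cvx}$. $\blacksquare$

### A.3 Proof of Proposition 1

The constraints (7) say exactly that $w^\pm_{ijl}\in\mathcal C_p$ for the width-one pattern $p=(\pm1,D_{1ij},D_{2l})$. For this pattern, $X_p=D_{2l}D_{1ij}X$. The printed program is therefore (6) at width one, for the list of these patterns.

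This list is complete. Indeed, for $v\in\mathbb R^d$ and $s\in\{\pm1\}$, the mask $D(Xv)$ is among the $D_{1ij}$. The mask $D((Xv)_+s)$ is among the $D_{2l}$, as one sees by taking $W_1=[v\ 0\cdots0]$ and $w_2=(s,0,\dots,0)^T$. Theorem 1 now gives $Q_m=P^*_{1,K}$ for $K\ge n$.

For arbitrary masks, Lemma 1(b) expresses each term of a feasible prediction as the output of a width-one sub-network. Such an output equals $(Xw_{11})_+(w_2)_+w_3$, which is a multiple of $(Xw_{11})_+$. $\blacksquare$

### A.4 Proof of Proposition 2

We first show that $N$ linear forms on a $q$-dimensional space take at most $(2N+1)^q$ sign vectors in $\{-,0,+\}^N$. This is clear if $N=0$ or $q=0$. Otherwise we use induction on $N$.

The sign vectors of the first $N-1$ forms partition the space into at most $(2N-1)^q$ convex cells. If the last form is zero, it splits no cell. If it is nonzero, convexity shows that every cell it splits meets its kernel. By induction on the kernel, there are at most $(2N-1)^{q-1}$ such cells. Each splits into at most three parts, so the total is at most

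$$(2N-1)^q+2(2N-1)^{q-1}\le(2N+1)^q .$$

Now fix $s$. The matrix $Z=XV$ ranges over a space of dimension $mr$. Consider the $N=n(2^m-1)$ forms

$$\ell_{i,J}(Z)=\sum_{j\in J}s_jZ_{ij},\qquad i\in[n],\quad\emptyset\ne J\subseteq[m].$$

The signs of the forms with $|J|=1$ determine the first-layer masks, and hence the set $J_i$ of neurons active on sample $i$. The $i$th entry of $(Z)_+s$ is $\ell_{i,J_i}(Z)$, or zero if $J_i$ is empty. The signs of all the forms therefore determine $p(s,V)$. Since $2N+1\le2^{m+1}n$ and there are $2^m$ choices of $s$, the bound follows.

To list the patterns, introduce the forms one at a time and test the three extensions of each current sign vector. By homogeneity, strict inequalities can be written as $\ell\ge1$ or $\ell\le-1$, so each test is a linear feasibility problem with at most $N$ constraints. There are at most $3\cdot2^mN(2N+1)^{mr}=O(n^{mr+1})$ tests. $\blacksquare$
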